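\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title{An Exact Corner Condition for Robust Existence of the Value in
State-Constrained Differential Games with Inward Pointing Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study two-player zero-sum differential games in which both players act on the same nonlinear dynamics and each is responsible for their own finite family of smooth state constraints. We assume Isaacs' condition, and that each player has, at the boundary of their own set, a control that points inward whatever the opponent does. These assumptions do not guarantee a value. The main contribution is a pointwise condition on the Hamiltonian at the corners where constraints of both players are active. Under this corner condition, the constrained Isaacs equation satisfies a comparison principle and the closed-loop game has a continuous value. Open-loop Stackelberg play, repeated on a fine time grid, converges to this value no matter who leads. If the condition fails, an arbitrarily small change of the constraints produces, for a suitable horizon, initial position, and Mayer term, a game without value in which each player strictly prefers to announce first. When the jointly feasible region is compact, the corner condition is therefore necessary and sufficient for the value to exist robustly under small changes of the constraint sets and their normals.
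\end{abstract}

\section{Introduction}

The first question about a zero-sum differential game is whether it has a value, that is, whether the result is independent of who commits to a strategy first. Without state constraints the answer is classical. Under the condition of Isaacs~\cite{Isaacs}, the value exists, is a limit of time-discrete games~\cite{ElliottKalton,Friedman,KS}, and is the viscosity solution of a Hamilton-Jacobi equation~\cite{EvansSouganidis}.

State constraints are usually treated under the inward pointing condition of Soner~\cite{Soner}. For games, the available results concern three situations. In the first, only one player is responsible for the constraints; see, for example,~\cite{Koike,LeeTomlin}. In the second, the game is separable: each player steers their own state and keeps it in their own set. Here, inward pointing conditions lead to a value~\cite{BCQ,CQS}; see also the early work~\cite{Ghassemi}. In the third, the dynamics are coupled and there is one common constraint. For this case, Bettiol, Quincampoix, and Vinter~\cite{BQV} showed that the value may fail to exist even if both players can point inward. They also proved existence under a stronger qualification, which involves saddle points of the Hamiltonian. Their paper is the closest earlier work.

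Feng, Villanueva, and Houska~\cite{FVH} proposed a model that contains all three situations. Its dynamics need not be separable, and each player has their own constraint set. They developed set-based methods for the open-loop Stackelberg game, in which Player~1 announces a control and may rely on Player~2 to obey the rules. The general closed-loop game was left aside. As observed in~\cite{BMZ}, for coupled dynamics it is not even evident how responsibility for the constraints should be divided.

The model of~\cite{FVH} has a feature with no counterpart in robust optimal control. A leader who announces that they will make no effort can force the follower to act, and the follower's action may then protect the leader's constraint as well. Announcing first can thus be an advantage, and a ``worst-case'' value need not be an upper bound on what the opponent could obtain as the leader. The difficulty sits at the corners where constraints of both players are active. There, a correction that restores the margin of one player also changes the margin of the other, and this interaction can persist at arbitrarily small scales.

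This paper determines when the interaction is harmless, assuming Isaacs' condition and inward pointing controls for both players. Section~\ref{sec::setting} states the assumptions and the rules. Section~\ref{sec::corner} introduces the corner condition. Informally, it requires that whenever a contest over the two margins is a draw, optimal play in this contest moves away from the corner. Under this condition, Theorem~\ref{thm::comparison} gives a comparison principle, and Theorem~\ref{thm::value} gives a continuous value together with the convergence of sampled Stackelberg games. Any finite number of time-varying $C^2$ constraints is allowed, and their gradients need not be independent. Section~\ref{sec::necessity} proves the converse. Theorem~\ref{thm::failure} exhibits the first-mover advantage. Theorem~\ref{thm::iff} shows, for a compact feasible region, that the corner condition is equivalent to existence of the value for all nearby constraints. Section~\ref{sec::conclusion} concludes the paper.

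We use boundary conditions of the type introduced in~\cite{IshiiKoike,Koike} and the method of relaxed limits as in~\cite{BarlesSouganidis}. The new step is in the comparison proof. It replaces the small translation of~\cite{Soner} by a dilation of the two players' margins, whose strength decays like a small power of time.

\paragraph*{Notation} The Euclidean norm is $|\cdot|$, the closed unit ball is $\mathcal B$, and $z_+=\max\{z,0\}$. A pair $y=(t,x)$ in $\mathbb Y=[0,T]\times\mathbb R^{n}$, $T>0$, is called a position. Accents and indices carry over to components, as in $\bar y=(\bar t,\bar x)$. Gradients are taken with respect to $y$, and $e_0=(1,0,\dots,0)^\intercal$ is the gradient of $t$. We set $\inf\varnothing=+\infty$ and $\sup\varnothing=-\infty$.

\section{Closed-loop Stackelberg differential games}
\label{sec::setting}

The state of the game obeys
\begin{equation*}
\dot x(t)=f(t,x(t),u_1(t),u_2(t)),\qquad x(t_0)=x_0 ,
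\end{equation*}
where Player~$i$ selects a measurable control $u_i:[t_0,T]\to\mathbb U_i$. We write $F=(1,f^\intercal)^\intercal$, so that the position satisfies $\dot y=F(y,u_1,u_2)$.

\begin{assum}
\label{ass::rhs}
The sets $\mathbb U_1,\mathbb U_2$ are non-empty and compact. The function $f$ is continuous, locally Lipschitz continuous in $(t,x)$ uniformly in the controls, and satisfies $|f|\le C_0(1+|x|)$ for a constant $C_0$.
\end{assum}

\begin{assum}
\label{ass::isaacs}
Isaacs' condition holds: for all $y\in\mathbb Y$ and $p\in\mathbb R^{1+n}$,
\begin{equation*}
\mathcal H(y,p):=\min_{u_1\in\mathbb U_1}\max_{u_2\in\mathbb U_2}p^\intercal F(y,u_1,u_2)
=\max_{u_2\in\mathbb U_2}\min_{u_1\in\mathbb U_1}p^\intercal F(y,u_1,u_2).
\end{equation*}
\end{assum}

Assumption~\ref{ass::isaacs} is automatic if $f=f_1(t,x,u_1)+f_2(t,x,u_2)$. The Hamiltonian $\mathcal H$ is continuous and positively homogeneous in $p$, and
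\begin{equation}
\label{eq::shift}
\forall s\in\mathbb R,\qquad \mathcal H(y,p+se_0)=\mathcal H(y,p)+s .
\end{equation}

\subsection{State constraints}

The \emph{rules} of the game consist of two disjoint finite index sets $I_1,I_2$ and functions $g_k\in C^2(\mathbb R^{1+n})$, $k\in I_1\cup I_2$, which we call margins. Player~$i$ has to keep the position in
\begin{equation*}
\mathbb D_i=\{y\in\mathbb Y\mid g_k(y)\ge0\ \text{for all }k\in I_i\},
\end{equation*}
and $\mathbb D=\mathbb D_1\cap\mathbb D_2$ is the jointly feasible region. For $y\in\mathbb D_i$, let
\begin{equation*}
A_i(y)=\{k\in I_i\mid g_k(y)=0\},\qquad
N_i(y)=\operatorname{conv}\{\nabla g_k(y)\mid k\in A_i(y)\}.
\end{equation*}
The inward controls of Player~1 at $y\in\mathbb D_1$ are
\begin{equation*}
\mathbb U_1(y)=\{u_1\in\mathbb U_1\mid \nabla g_k(y)^\intercal F(y,u_1,u_2)>0\ \
\forall k\in A_1(y),\ \forall u_2\in\mathbb U_2\}.
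\end{equation*}
The set $\mathbb U_2(y)$ is defined by exchanging the players. If $A_i(y)$ is empty, then $\mathbb U_i(y)=\mathbb U_i$.

\begin{assum}
\label{ass::inward}
We have $\mathbb U_i(y)\neq\varnothing$ for all $y\in\mathbb D_i$ and $i\in\{1,2\}$.
\end{assum}

In particular, for $y\in\mathbb D$,
\begin{equation}
\label{eq::signs}
\forall\nu_1\in N_1(y),\ \ \mathcal H(y,-\nu_1)<0,\qquad
\forall\nu_2\in N_2(y),\ \ \mathcal H(y,\nu_2)>0 .
\end{equation}

\subsection{Feasibility}

Fix an initial position $y_0\in\mathbb D$. A \emph{strategy} of Player~1 is a non-anticipative map $\alpha$ from controls $u_2$ to controls $u_1$: if two controls agree almost everywhere on $[t_0,t]$, so do their images. Let $\mathbb X[\alpha]$ be the set of trajectories that are generated by a pair $(\alpha[u_2],u_2)$ and stay in $\mathbb D_2$ on $[t_0,T]$. The following definition extends lower- and upper-level feasibility from~\cite{FVH} to strategies.

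\begin{defn}
A strategy $\alpha$ of Player~1 is feasible if $\mathbb X[\alpha]\neq\varnothing$ and every trajectory in $\mathbb X[\alpha]$ stays in $\mathbb D_1$ on $[t_0,T]$.
\end{defn}

A \emph{grid} $\pi$ is a finite subset of $[0,T]$ containing $0$ and $T$, and $|\pi|$ is its mesh. A \emph{$\pi$-strategy} looks at the position at time $t_0$ and at each later grid point. As a function of this position, it fixes the control up to the next grid point. Every $\pi$-strategy is a strategy. All these notions are defined for Player~2 by exchanging the players.

\subsection{Constrained zero-sum games and their values}

Let $m:\mathbb R^n\to\mathbb R$ be a continuous Mayer term, which Player~1 minimizes and Player~2 maximizes. Depending on who announces a strategy, the result is
\begin{equation*}
V_1(y_0)=\inf_{\alpha_1}\ \sup_{x\in\mathbb X[\alpha_1]}m(x(T))
\qquad\text{or}\qquad
V_2(y_0)=\sup_{\alpha_2}\ \inf_{x\in\mathbb X[\alpha_2]}m(x(T)),
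\end{equation*}
where $\alpha_i$ ranges over the feasible strategies of Player~$i$. The game \emph{has a value} at $y_0$ if $V_1(y_0)=V_2(y_0)$.

Restricting the leader to $\pi$-strategies defines $V_1^\pi$ and $V_2^\pi$. For $\pi=\{0,T\}$ we write $V_1^{\rm ol}$ and $V_2^{\rm ol}$; the former is the open-loop Stackelberg value studied in~\cite{FVH}. By definition,
\begin{equation}
\label{eq::order}
V_1\le V_1^\pi\le V_1^{\rm ol}\qquad\text{and}\qquad V_2^{\rm ol}\le V_2^\pi\le V_2 .
\end{equation}

\section{The corner condition}
\label{sec::corner}

A position $y\in\mathbb D$ is a \emph{corner} if both $A_1(y)$ and $A_2(y)$ are non-empty. A \emph{balanced pair} at a corner consists of vectors $n_i=\lambda_i\nu_i$, with $\lambda_i>0$ and $\nu_i\in N_i(y)$, such that
\begin{equation*}
\mathcal H(y,n_2-n_1)=0 .
\end{equation*}
This equation says that neither player can make their own weighted margin grow faster than that of the opponent. By~\eqref{eq::signs}, every corner has a balanced pair. We use the lower directional derivative
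\begin{equation*}
\mathcal H^\circ(y,p;d)=\liminf_{\substack{\mathbb Y\ni y'\to y,\ p'\to p\\ s\downarrow0}}
\frac{\mathcal H(y',p'+sd)-\mathcal H(y',p')}{s}.
\end{equation*}
It is lower semicontinuous in $(y,p)$ by construction, and Lipschitz continuous in $d$, locally uniformly in $y$. Hence it is jointly lower semicontinuous.

\begin{defn}
The rules satisfy the corner condition if
\begin{equation}
\label{eq::corner}
\mathcal H^\circ(y,n_2-n_1;\,n_1+n_2)>0
\end{equation}
for every corner $y$ and every balanced pair $(n_1,n_2)$ at $y$.
\end{defn}

This condition can often be checked by solving a static game. At any saddle point of $(n_2-n_1)^\intercal F(y,\cdot,\cdot)$, the two weighted margins change at the same rate, $n_1^\intercal F=n_2^\intercal F$.

\begin{prop}
\label{prop::saddle}
Let Assumptions~\ref{ass::rhs} and~\ref{ass::isaacs} hold and let $(n_1,n_2)$ be a balanced pair at $y$. If the common rate $n_1^\intercal F=n_2^\intercal F$ is positive at every saddle point of $(n_2-n_1)^\intercal F(y,\cdot,\cdot)$, then~\eqref{eq::corner} holds. If the saddle point is unique, the converse holds too.
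\end{prop}

\textbf{Proof.}
Put $d=n_1+n_2$. Let $u_1$ be a minimax control for $(y',p'+sd)$ and $u_2$ a maximin control for $(y',p')$. Then
\begin{equation*}
\mathcal H(y',p'+sd)\ge(p'+sd)^\intercal F(y',u_1,u_2),\qquad
\mathcal H(y',p')\le (p')^\intercal F(y',u_1,u_2).
\end{equation*}
The difference quotient is thus at least $d^\intercal F(y',u_1,u_2)$. As $(y',p',s)$ tends to $(y,n_2-n_1,0)$, every accumulation point of $(u_1,u_2)$ consists of a minimax and a maximin control, and so is a saddle point. This proves the first claim. Choosing instead $u_1$ minimax for $(y',p')$ and $u_2$ maximin for $(y',p'+sd)$ reverses the inequalities and proves the second. \hfill$\diamond$

\begin{cor}
\label{cor::oneway}
Let Assumptions~\ref{ass::rhs}--\ref{ass::inward} hold. Suppose that at each corner $y$ at least one player has no influence on the rates $\nabla g_k(y)^\intercal F(y,u_1,u_2)$ of the opponent's active margins. Then the corner condition holds. This applies, in particular, to separable games.
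\end{cor}

\textbf{Proof.}
Say that $n_2^\intercal F$ does not depend on $u_1$. At a saddle point, $u_1$ then maximizes $n_1^\intercal F$, and this maximum is positive by Assumption~\ref{ass::inward}. \hfill$\diamond$

\begin{rem}
Inward pointing saddle velocities were used in~\cite{BQV} for a common constraint. For a single common margin, balance means $n_1=n_2$, and by homogeneity~\eqref{eq::corner} restricts $\mathcal H(y,p)$ for all $p$. For two transversal boundaries, it restricts $\mathcal H$ only near its zeros in the two-dimensional cone spanned by $\nu_2$ and $-\nu_1$.
\end{rem}

\subsection{A comparison principle}

In the following definition, local extrema are taken relative to $\mathbb D$, and test functions $\phi$ are $C^1$ near the point in question.

\begin{defn}
\label{def::viscosity}
An upper semicontinuous function $v:\mathbb D\to\mathbb R$ is a subsolution if, at every local maximum $y$ of $v-\phi$ with $t<T$,
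\begin{equation*}
\forall u_1\in\mathbb U_1(y),\qquad \max_{u_2\in\mathbb U_2}\nabla\phi(y)^\intercal F(y,u_1,u_2)\ge0 .
\end{equation*}
A lower semicontinuous function $w:\mathbb D\to\mathbb R$ is a supersolution if, at every local minimum $y$ of $w-\phi$ with $t<T$,
\begin{equation*}
\forall u_2\in\mathbb U_2(y),\qquad \min_{u_1\in\mathbb U_1}\nabla\phi(y)^\intercal F(y,u_1,u_2)\le0 .
\end{equation*}
\end{defn}

If $A_1(y)=\varnothing$, the first inequality reads $\mathcal H(y,\nabla\phi(y))\ge0$. If $A_2(y)=\varnothing$, the second reads $\mathcal H(y,\nabla\phi(y))\le0$. Where no constraint is active, we thus have the Isaacs equation $\mathcal H(y,\nabla V)=0$ in the viscosity sense.

\begin{thm}
\label{thm::comparison}
Let Assumptions~\ref{ass::rhs}--\ref{ass::inward} and the corner condition hold. If $v$ is a subsolution, $w$ is a supersolution, and $v\le w$ at time $T$, then $v\le w$ on $\mathbb D$.
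\end{thm}

Theorem~\ref{thm::comparison} is proved in Appendix~\ref{app::comparison}. The idea is to follow two positions that start at the same corner. At the first, Player~1 must stay off their boundary; at the second, Player~2 must stay off theirs. A short inward move of duration $r$ achieves this, but it may give the opponent a much larger margin. The margins at the two positions are therefore compared only up to a factor $1+\theta$, where $\theta$ is large at first. The corner condition turns this dilation into a strict gain in the Hamiltonian. The gain allows $\theta$ to decay like $(r/\sigma)^\beta$ in the elapsed time $\sigma$. At a fixed later time, the two positions then merge as $r\to0$.

\subsection{Existence and approximation of the value}

\begin{thm}
\label{thm::value}
Let Assumptions~\ref{ass::rhs}--\ref{ass::inward} and the corner condition hold, and let $m$ be continuous.
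\begin{enumerate}
\item The game has a value $V=V_1=V_2$ at every position in $\mathbb D$.
\item The function $V$ is continuous. It is the only function that is both a subsolution and a supersolution and equals $m$ at time $T$.
\item Every grid satisfies $V_2^{\rm ol}\le V_2^\pi\le V\le V_1^\pi\le V_1^{\rm ol}$. Both $V_1^\pi$ and $V_2^\pi$ converge to $V$ as $|\pi|\to0$, uniformly on compact subsets of $\mathbb D$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm::value} is proved in Appendix~\ref{app::value}.

\begin{rem}
The proof obtains $V$ as the limit of a backward recursion, each step of which is an open-loop Stackelberg problem over a constrained reachable set. The resulting nearly optimal strategies keep their owner's constraints against \emph{all} controls of the opponent. Under the corner condition, a closed-loop player therefore gains nothing by relying on the opponent's compliance to stay feasible.
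\end{rem}

\section{Necessity of the corner condition}
\label{sec::necessity}

Consider a corner with one active margin per player, say $g_1$ and $g_2$. By~\eqref{eq::signs}, the function $s\mapsto\mathcal H(y,\nabla g_2-s\nabla g_1)$ is positive at $s=0$ and negative for large $s$. One sign change in the opposite direction destroys the value.

\begin{thm}
\label{thm::failure}
Let Assumptions~\ref{ass::rhs}--\ref{ass::inward} hold. Let $y^\star$ be a corner with $t^\star<T$ at which Player~$i$ has exactly one active margin, $g_i$. Suppose that
\begin{equation}
\label{eq::wrong}
\mathcal H\big(y^\star,\nabla(g_2-ag_1)(y^\star)\big)<0<\mathcal H\big(y^\star,\nabla(g_2-bg_1)(y^\star)\big)
\end{equation}
for some $0<a<b$. Then there is a $\gamma>0$ with the following property. For all small $\tau>0$, the game with final time $T'=t^\star+\tau$ and Mayer term $m=(g_2-ag_1)(T',\cdot)$ satisfies
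\begin{equation*}
V_1(y^\star)\le V_1^{\rm ol}(y^\star)\le-\gamma\tau<\gamma\tau\le V_2^{\rm ol}(y^\star)\le V_2(y^\star).
\end{equation*}
Moreover, $V_1$ takes values $\le-\gamma\tau$ and values $\ge\gamma\tau$ at positions arbitrarily close to $y^\star$ at which all margins are positive.
\end{thm}

\textbf{Proof.}
Choose $\bar u_i\in\mathbb U_i(y^\star)$. By~\eqref{eq::wrong}, there are constant controls $u_1^\star,u_2^\star$, a number $\gamma>0$, and a neighborhood of $y^\star$ in which, whatever the opponent does,
\begin{equation*}
\tfrac{\rm d}{{\rm d}t}(g_2-ag_1)\le-\gamma\ \ \text{under }u_1^\star,\qquad
\tfrac{\rm d}{{\rm d}t}(g_2-bg_1)\ge\gamma\ \ \text{under }u_2^\star .
\end{equation*}
Shrink the neighborhood so that $\bar u_i$ strictly increases $g_i$ and all other margins are positive. Take $\tau$ so small that no trajectory from $y^\star$ leaves it before $T'$.

Suppose that Player~1 announces $u_1^\star$. The response $\bar u_2$ keeps $g_2\ge0$. Every response with this property gives $ag_1\ge g_2\ge0$ and $m\le-\gamma\tau$. Hence $u_1^\star$ is feasible and $V_1^{\rm ol}(y^\star)\le-\gamma\tau$. The same argument applies from the position reached after a short time under $(u_1^\star,\bar u_2)$, where all margins are positive.

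If Player~2 announces $u_2^\star$, the response $\bar u_1$ keeps $g_1\ge0$. Every such response gives $g_2\ge bg_1\ge0$ and $m\ge g_2-bg_1\ge\gamma\tau$ at time $T'$. With~\eqref{eq::order}, this proves the displayed inequalities.

Finally, start at the position reached after time $r\in(0,\tau)$ under $(\bar u_1,u_2^\star)$, where all margins are positive. Play $u_2^\star$ against any feasible strategy $\alpha$ of Player~1, so that $g_2\ge bg_1+\gamma r$. If $g_1$ became negative, there would be a time at which $g_1<0$ and up to which $g_2>0$. Switching to $\bar u_2$ at that time would give, by non-anticipativity, a trajectory in $\mathbb X[\alpha]$ that leaves $\mathbb D_1$. This is impossible. Thus $g_1\ge0$ throughout, the trajectory belongs to $\mathbb X[\alpha]$, and $m\ge\gamma\tau$. \hfill$\diamond$

\subsection{Robust existence of the value}

To obtain an equivalence, we allow small changes of the rules. The dynamics and the control sets are kept fixed.

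\begin{defn}
\label{def::perturbation}
Let $\tilde{\mathbb D}$ and $\tilde N_i$ belong to a second set of rules, possibly with other index sets, which satisfies Assumption~\ref{ass::inward}. These rules are a $\delta$-perturbation of the given ones if for every $y\in\tilde{\mathbb D}$ there is a $y'\in\mathbb D$ with
\begin{equation*}
|y-y'|\le\delta\qquad\text{and}\qquad \tilde N_i(y)\subseteq N_i(y')+\delta\mathcal B,\quad i\in\{1,2\}.
\end{equation*}
\end{defn}

Thus, boundaries may be shifted and tilted slightly, and edges may be chamfered. Consider the following properties of a set of rules. Each is required for all final times $T'\in(0,T]$ and all continuous Mayer terms, on all jointly feasible positions with $t\le T'$.
\begin{enumerate}
\item[(a)] The game has a value.
\item[(b)] The function $V_1$ is continuous.
\item[(c)] There is no open-loop first-mover advantage, that is, $V_2^{\rm ol}\le V_1^{\rm ol}$.
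\end{enumerate}

\begin{thm}
\label{thm::iff}
Let Assumptions~\ref{ass::rhs}--\ref{ass::inward} hold and let $\mathbb D$ be compact.
\begin{enumerate}
\item If the corner condition holds, there is a $\delta>0$ such that every $\delta$-perturbation has the properties (a), (b), and (c).
\item If it fails, then for every $\delta>0$ there is a $\delta$-perturbation that has none of them. It changes $\mathbb D_1$ and $\mathbb D_2$ only within distance $\delta$ of one corner.
\end{enumerate}
\end{thm}

\textbf{Proof.}
For the first part, by Theorem~\ref{thm::value}, it suffices to show that the corner condition persists for small $\delta$. (It is inherited by shorter horizons.) Otherwise there are $\delta_j$-perturbations, $\delta_j\to0$, that violate~\eqref{eq::corner} at corners $y_j$ with balanced pairs $(\lambda_1^j\nu_1^j,\lambda_2^j\nu_2^j)$. We normalize $\lambda_1^j+\lambda_2^j=1$. Along a subsequence, $y_j\to\bar y\in\mathbb D$, $\lambda_i^j\to\lambda_i$, and $\nu_i^j\to\nu_i$. Since $A_i(y')\subseteq A_i(\bar y)$ for $y'\in\mathbb D$ near $\bar y$, we have $\nu_i\in N_i(\bar y)$. Moreover, $\mathcal H(\bar y,\lambda_2\nu_2-\lambda_1\nu_1)=0$, so $\lambda_1,\lambda_2>0$ by~\eqref{eq::signs}. By the lower semicontinuity of $\mathcal H^\circ$, this balanced pair violates~\eqref{eq::corner}, a contradiction.

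For the second part, let~\eqref{eq::corner} fail at $\bar y$ for the balanced pair $n_i=\lambda_i\nu_i$, and put $d=n_1+n_2$.

\textit{Step 1: Tilting the normals.}
There are $y_j\to\bar y$, $p_j\to n_2-n_1$, and positive numbers $s_j,\varepsilon_j\to0$ with
\begin{equation*}
\Delta_j:=\mathcal H(y_j,p_j+s_jd)-\mathcal H(y_j,p_j-s_jd)<2\varepsilon_js_j .
\end{equation*}
By continuity we may assume $t_j<T$. Let $c_j$ be the mean of these two values of $\mathcal H$, so that $c_j\to0$. Define $n_1^j\to n_1$ and $n_2^j\to n_2$ by
\begin{equation*}
n_2^j-n_1^j=p_j-c_je_0,\qquad n_1^j+n_2^j=d-\varepsilon_je_0 .
\end{equation*}
Equation~\eqref{eq::shift} gives
\begin{equation}
\label{eq::tilted}
\mathcal H\big(y_j,(1\pm s_j)n_2^j-(1\mp s_j)n_1^j\big)=\pm\left(\tfrac12\Delta_j-\varepsilon_js_j\right),
\end{equation}
and the bracket on the right is negative.

\textit{Step 2: Changing the rules.}
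Choose $\bar u_i\in\mathbb U_i(\bar y)$. After decreasing $\delta$, the control $\bar u_i$ ensures $\nu^\intercal F>0$ for all $\nu\in N_i(\bar y)+\delta\mathcal B$, all positions within distance $\delta$ of $\bar y$, and all controls of the opponent. Choose an open ball $\mathbb B$ about $\bar y$, of radius at most $\delta$, on which the margins that are inactive at $\bar y$ stay positive and $|\nabla g_k-\nabla g_k(\bar y)|\le\delta/2$ for all $k$. Let $\chi\ge0$ be smooth, compactly supported in $\mathbb B$, and equal to one near $\bar y$.

Replace every $g_k$ by $g_k+\eta_j\chi$, where the positive numbers $\eta_j\to0$ make all these functions positive at $y_j$. In addition, give Player~$i$ the margin
\begin{equation*}
\hat g_i^j(y)=\lambda_i^{-1}(n_i^j)^\intercal(y-y_j)+K|y-y_j|^2 .
\end{equation*}
To choose $K$, apply Taylor's formula to the convex combination of active margins whose gradient at $\bar y$ is $\nu_i$. This yields a constant $C$ with
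\begin{equation}
\label{eq::taylor}
\nu_i^\intercal(z-\bar y)\ge-C|z-\bar y|^2\qquad\text{for } z\in\mathbb D_i,\ |z-\bar y|\le1 .
\end{equation}
Take $K>\max\{C,|\nu_1|,|\nu_2|\}$.

Let $z_j\in\mathbb Y$ satisfy the modified old constraints of Player~$i$ and $\hat g_i^j(z_j)\le0$. Any such sequence is bounded. Each accumulation point $z$ lies in $\mathbb D_i$ and satisfies $\nu_i^\intercal(z-\bar y)+K|z-\bar y|^2\le0$. Hence $|z-\bar y|\le1$, and~\eqref{eq::taylor} forces $z=\bar y$.

Consequently, for large $j$, the new margin removes points or is active only in $\mathbb B$, at points where its gradient is within $\delta$ of $\nu_i$. The new set $\tilde{\mathbb D}_i$ therefore satisfies $\tilde N_i(y)\subseteq N_i(\bar y)+\delta\mathcal B$ on $\tilde{\mathbb D}_i\cap\mathbb B$, while the sets and their normals are unchanged outside $\mathbb B$. The new rules satisfy Assumption~\ref{ass::inward} by the choice of $\delta$. They are a $\delta$-perturbation, with $y'=\bar y$ in $\mathbb B$ and $y'=y$ elsewhere.

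At $y_j$, only $\hat g_1^j$ and $\hat g_2^j$ are active. By~\eqref{eq::tilted}, they satisfy~\eqref{eq::wrong} with
\begin{equation*}
a=\frac{\lambda_1(1-s_j)}{\lambda_2(1+s_j)}<b=\frac{\lambda_1(1+s_j)}{\lambda_2(1-s_j)} .
\end{equation*}
Theorem~\ref{thm::failure} shows that (a), (b), and (c) all fail. \hfill$\diamond$

\subsection{Illustration}

Two leaking tanks are fed by two pumps. Player~$i$ operates pump $i$ and must keep the level $x_i$ non-negative. Each pump also feeds the other tank:
\begin{equation*}
\dot x_1=-1+k u_1+\ell u_2,\qquad \dot x_2=-1+\ell u_1+k u_2,\qquad u_1,u_2\in[0,1],
\end{equation*}
with $k>1$ and $\ell\ge0$. Assumptions~\ref{ass::rhs}--\ref{ass::inward} hold. For weights $\lambda_1,\lambda_2>0$,
\begin{equation*}
(n_2-n_1)^\intercal F=\lambda_1-\lambda_2+(\ell\lambda_2-k\lambda_1)u_1+(k\lambda_2-\ell\lambda_1)u_2 .
\end{equation*}

If $\ell<k$, the coefficient of $u_1$ is negative or that of $u_2$ is positive. At every saddle point one pump runs at full power and its tank fills, so Proposition~\ref{prop::saddle} applies. If $\ell=k$, then $\mathcal H(y,p)=p_0+(k-1)(p_1+p_2)$, and~\eqref{eq::corner} holds as well. For $\ell\le k$, the game therefore has a continuous value for every continuous Mayer term.

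Now let $\ell>k$, $m(x)=x_2-x_1$, and $x_1(0)=x_2(0)=\xi\in[0,T)$. If Player~1 announces $u_1=0$, then $x_1\ge x_2$, so this announcement is feasible. Player~2 must supply $k\int_0^Tu_2\,{\rm d}t\ge T-\xi$. By symmetry,
\begin{equation*}
V_1^{\rm ol}\le-\frac{\ell-k}{k}(T-\xi)<0<\frac{\ell-k}{k}(T-\xi)\le V_2^{\rm ol}.
\end{equation*}
Whoever speaks first makes the opponent do all the pumping. Here the value fails to exist even at strictly feasible initial states, with linear dynamics and orthogonal boundaries. The threshold $\ell=k$ resembles the restrictions on reflection directions in the Skorokhod problem~\cite{DupuisIshii,HarrisonReiman}.

\section{Conclusion}
\label{sec::conclusion}

We have considered non-separable games with finitely many smooth state constraints per player, under Isaacs' condition and inward pointing controls. The corner condition yields a comparison principle, a continuous closed-loop value, and the convergence of sampled Stackelberg games. On a compact feasible region, it is exactly the condition under which the value exists for all nearby rules. It is also exactly the condition under which nearby rules give no advantage to the open-loop leader.

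The necessity result concerns robust existence: we do not claim that every unperturbed game violating the condition lacks a value. We have not established a rate of convergence. Constraints that violate Assumption~\ref{ass::inward}, such as position bounds under acceleration control, are not covered.

\begin{thebibliography}{99}

\bibitem{BMZ} F.~Bagagiolo, R.~Maggistro, and M.~Zoppello. A differential game with exit costs. arXiv:1803.07872, 2018.

\bibitem{BarlesSouganidis} G.~Barles and P.~E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Analysis}, 4:271--283, 1991.

\bibitem{BCQ} P.~Bettiol, P.~Cardaliaguet, and M.~Quincampoix. Zero-sum state constrained differential games: existence of value for Bolza problem. \emph{Int. J. Game Theory}, 34:495--527, 2006.

\bibitem{BQV} P.~Bettiol, M.~Quincampoix, and R.~B. Vinter. Existence and characterization of the values of two player differential games with state constraints. \emph{Appl. Math. Optim.}, 80:765--799, 2019.

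\bibitem{CQS} P.~Cardaliaguet, M.~Quincampoix, and P.~Saint-Pierre. Pursuit differential games with state constraints. \emph{SIAM J. Control Optim.}, 39:1615--1632, 2001.

\bibitem{DupuisIshii} P.~Dupuis and H.~Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. \emph{Stochastics and Stochastics Reports}, 35:31--62, 1991.

\bibitem{ElliottKalton} R.~J. Elliott and N.~J. Kalton. The existence of value in differential games. \emph{Mem. Amer. Math. Soc.}, 126, 1972.

\bibitem{EvansSouganidis} L.~C. Evans and P.~E. Souganidis. Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations. \emph{Indiana Univ. Math. J.}, 33:773--797, 1984.

\bibitem{FVH} X.~Feng, M.~E. Villanueva, and B.~Houska. Backward-forward reachable set splitting for state-constrained differential games. arXiv:1909.03568, 2019.

\bibitem{Friedman} A.~Friedman. \emph{Differential Games}. Wiley, 1971.

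\bibitem{Ghassemi} K.~H. Ghassemi. Differential games of fixed duration with state constraints. \emph{J. Optim. Theory Appl.}, 68, 1991. doi:10.1007/BF00940068.

\bibitem{HarrisonReiman} J.~M. Harrison and M.~I. Reiman. Reflected Brownian motion on an orthant. \emph{Ann. Probab.}, 9:302--308, 1981.

\bibitem{Isaacs} R.~Isaacs. \emph{Differential Games}. Wiley, 1965.

\bibitem{IshiiKoike} H.~Ishii and S.~Koike. A new formulation of state constraint problems for first-order PDEs. \emph{SIAM J. Control Optim.}, 34:554--571, 1996.

\bibitem{Koike} S.~Koike. On the state constraint problem for differential games. \emph{Indiana Univ. Math. J.}, 44:467--487, 1995.

\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{LeeTomlin} D.~Lee and C.~J. Tomlin. Hamilton-Jacobi equations for two classes of state-constrained zero-sum games. arXiv:2106.15006, 2021.

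\bibitem{Soner} H.~M. Soner. Optimal control with state-space constraint I. \emph{SIAM J. Control Optim.}, 24:552--561, 1986.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm::comparison}}
\label{app::comparison}

The hypotheses of Theorem~\ref{thm::comparison} are in force throughout this appendix. We first work near one position and then give the global argument.

\subsection{Technical preliminaries}

Fix $\bar y\in\mathbb D$ with $\bar t<T$. Write $A_i=A_i(\bar y)$, $A=A_1\cup A_2$, and $\sigma=t-\bar t$; the index sets may be empty. Choose $\bar u_i\in\mathbb U_i(\bar y)$ and set
\begin{equation*}
M=2+C_0(1+|\bar x|).
\end{equation*}
There are $\rho>0$, $\gamma\in(0,1]$, and $L\ge1$ such that the following holds on the set $\mathbb B=\mathbb Y\cap(\bar y+\rho\mathcal B)$.
\begin{itemize}
\item We have $t<T$, $|F|\le M$, and $g_k>0$ for $k\notin A$.
\item If Player~$i$ uses $\bar u_i$, then $\nabla g_k^\intercal F\ge\gamma$ for all $k\in A_i$ and all controls of the opponent. In particular, $\bar u_i\in\mathbb U_i(y)$ for $y\in\mathbb D\cap\mathbb B$.
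\item We have $|\nabla g_k|\le L$, and $\nabla g_k$ and $F$ are $L$-Lipschitz in $y$.
\end{itemize}
For $y,y'\in\mathbb B$, it follows that
\begin{equation}
\label{eq::lip}
|\mathcal H(y,p)-\mathcal H(y',p')|\le M|p-p'|+L|y-y'|\,|p| .
\end{equation}

We use the following fact about penalties. Let $\Phi$ be real-valued and upper semicontinuous on a compact set $Z$. Let finitely many continuous functions $h_j$ define a non-empty set $Z_0=\{z\in Z\mid h_j(z)\le0\ \forall j\}$. Then maximizers $z_\varepsilon$ over $Z$ of
\begin{equation}
\label{eq::penalty}
\Phi-\frac1{2\varepsilon}\sum_j(h_j)_+^2
\end{equation}
converge, along a sequence $\varepsilon\to0$, to a maximizer of $\Phi$ over $Z_0$. Indeed, the maximum of~\eqref{eq::penalty} is at least $\max_{Z_0}\Phi$, so the penalty stays bounded and $\Phi(z_\varepsilon)\ge\max_{Z_0}\Phi$.

Below, each $h_j$ is locally Lipschitz, and $C^1$ where it is positive. The penalty is then $C^1$ with gradient $\sum_j\lambda_j\nabla h_j$, where $\lambda_j=(h_j)_+/\varepsilon\ge0$ and terms with $\lambda_j=0$ are omitted.

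\subsection{The gain from dilating the margins}

For $\lambda\in\mathbb R_+^{A}$, write $\|\lambda\|=\sum_{k\in A}\lambda_k$ and $n_i(y)=\sum_{k\in A_i}\lambda_k\nabla g_k(y)$. For $\theta>0$ and $q\in\mathbb R^{1+n}$, set
\begin{equation}
\label{eq::pp}
p^-=n_2(y)-(1+\theta)n_1(y)+q,\qquad p^+=(1+\theta)n_2(y)-n_1(y)+q .
\end{equation}

\begin{lem}
\label{lem::gain}
For every $\bar\theta>0$ there is a $c\in(0,1]$ such that
\begin{equation*}
\mathcal H(y,p^-)\le-c\theta\|\lambda\|\qquad\text{or}\qquad\mathcal H(y,p^+)\ge c\theta\|\lambda\|
\end{equation*}
whenever $y\in\mathbb B$, $|y-\bar y|\le c$, $0<\theta\le\bar\theta$, and $|q|<c\|\lambda\|$.
\end{lem}

\textbf{Proof.}
By homogeneity we may take $\|\lambda\|=1$. If the claim is false, there are counterexamples $(y_j,\lambda^j,\theta_j,q_j)$ for a sequence $c_j\to0$. Pass to a subsequence with $\lambda^j\to\lambda$ and $\theta_j\to\theta\ge0$. With $n_i=n_i(\bar y)$ formed from $\lambda$, we obtain
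\begin{equation}
\label{eq::limitsigns}
\mathcal H(\bar y,n_2-(1+\theta)n_1)\ge0\ge\mathcal H(\bar y,(1+\theta)n_2-n_1).
\end{equation}
By~\eqref{eq::signs}, $\lambda$ has non-zero entries in both $A_1$ and $A_2$. Thus $\bar y$ is a corner, and $n_i$ is a positive multiple of an element of $N_i(\bar y)$.

\textit{Case 1: $\theta=0$.} The pair $(n_1,n_2)$ is balanced. We have $p_j^-\to n_2-n_1$ and $p_j^+=p_j^-+\theta_jd_j$ with $d_j\to n_1+n_2$. Moreover,
\begin{equation*}
\mathcal H(y_j,p_j^+)-\mathcal H(y_j,p_j^-)<2c_j\theta_j .
\end{equation*}
By~\eqref{eq::lip}, this gives $\mathcal H^\circ(\bar y,n_2-n_1;n_1+n_2)\le0$, contrary to~\eqref{eq::corner}.

\textit{Case 2: $\theta>0$.} Let $\varphi(s)=\mathcal H(\bar y,e^sn_2-e^{-s}n_1)$ and $\bar s=\frac12\ln(1+\theta)$. Then~\eqref{eq::limitsigns} reads $\varphi(-\bar s)\ge0\ge\varphi(\bar s)$. At any zero $s$ of $\varphi$, the pair $(e^{-s}n_1,e^sn_2)$ is balanced, and the derivative of $e^sn_2-e^{-s}n_1$ is the sum of this pair. By~\eqref{eq::corner} and~\eqref{eq::lip}, $\varphi$ is negative immediately to the left of each zero and positive immediately to the right. Hence $\varphi>0$ immediately to the right of $-\bar s$. It has a first zero in $(-\bar s,\bar s]$ and is positive immediately to the left of this zero, a contradiction. \hfill$\diamond$

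\subsection{Leaving the boundary}

\begin{lem}
\label{lem::inward}
For $0<r<\rho/M$ there are $y_r,y_r'\in\mathbb D$, both at time $\bar t+r$ and within distance $Mr$ of $\bar y$, such that
\begin{align*}
v(y_r)&\ge v(\bar y), & g_k(y_r)&\ge\gamma r\quad\text{for }k\in A_1,\\
w(y_r')&\le w(\bar y), & g_k(y_r')&\ge\gamma r\quad\text{for }k\in A_2 .
\end{align*}
\end{lem}

\textbf{Proof.}
Let $\kappa>0$. Apply~\eqref{eq::penalty} to $\Phi=v+\kappa\sigma$ on $Z=\{y\in\mathbb D\cap\mathbb B\mid\sigma\le r\}$, with
\begin{equation*}
h_{\rm c}=|y-\bar y|-M\sigma,\qquad h_k=\gamma\sigma-g_k(y)\quad(k\in A_1).
\end{equation*}
The set $Z_0$ contains $\bar y$ and lies within distance $Mr<\rho$ of it. Suppose that the limiting maximizer has $\sigma<r$. For small $\varepsilon$, the penalized maximizer is then a local maximum of $v-\phi$ relative to $\mathbb D$, where $\phi$ is the penalty minus $\kappa\sigma$. Under $\bar u_1$, each term satisfies $\nabla h_j^\intercal F\le0$. Thus $\nabla\phi^\intercal F\le-\kappa$ for all $u_2$, which contradicts Definition~\ref{def::viscosity}.

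There is therefore a point of $Z_0$ with $\sigma=r$ and $v+\kappa r\ge v(\bar y)$. Letting $\kappa\to0$ gives $y_r$, by compactness and upper semicontinuity. The point $y_r'$ is obtained in the same way from $-w$, $A_2$, and $\bar u_2$. \hfill$\diamond$

\subsection{Coupling two positions}

\begin{lem}
\label{lem::coupling}
There are $\tau>0$ and $\hat y\in\mathbb D$ with $\hat t=\bar t+\tau$, $|\hat y-\bar y|\le M\tau$, and
\begin{equation*}
(v-w)(\hat y)\ge(v-w)(\bar y).
\end{equation*}
\end{lem}

\textbf{Proof.}
\textit{Step 1: Constants.} Put $\Theta=2LM/\gamma$ and take $c$ from Lemma~\ref{lem::gain} with $\bar\theta=2\Theta$. Define
\begin{equation*}
K=2\left(\frac{LM}{c}+1\right),\quad C_1=6\Theta L(M+L),\quad C_2=L(2M+4K\Theta)+1 .
\end{equation*}
Set $\beta=c/(2C_2)\le\frac12$, and choose $\tau>0$ with
\begin{equation*}
C_1K\tau\le\frac c4,\qquad 2M\tau\le c,\qquad(M+K\Theta)\tau<\rho .
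\end{equation*}
None of these constants depends on the parameter $r\in(0,\tau)$ used below.

\textit{Step 2: The coupling.} Let
\begin{equation*}
\theta(\sigma)=\Theta\,(r/\sigma)^\beta,\qquad
Z=\{(y,y')\in(\mathbb D\cap\mathbb B)^2\mid r/2\le\sigma\le\tau\},
\end{equation*}
where $\sigma$ always refers to the first position $y$. On $Z$ we have $\theta\le2\Theta$. Apply~\eqref{eq::penalty} to $\Phi=v(y)-w(y')+r\sigma$ and the functions
\begin{align*}
h_k&=g_k(y')-g_k(y)-\theta(\sigma)\big(g_k(y)-\gamma r/2\big),&&k\in A_1,\\
h_k&=g_k(y)-g_k(y')-\theta(\sigma)\big(g_k(y')-\gamma r/2\big),&&k\in A_2,\\
h_{\rm d}&=|y-y'|-K\sigma\theta(\sigma),\\
h_{\rm c}&=|y-\bar y|-M\sigma,\qquad h_{\rm t}=r-\sigma .
\end{align*}
The pair $(y_r,y_r')$ from Lemma~\ref{lem::inward} belongs to $Z_0$. Indeed, it satisfies
\begin{equation*}
h_k\le LMr-\Theta\gamma r/2=0\qquad\text{and}\qquad |y_r-y_r'|\le2Mr\le K\Theta r .
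\end{equation*}
On $Z_0$, both positions are at distance less than $\rho$ from $\bar y$. Since all margins are non-negative, $h_k\le0$ implies $(1+\theta)g_k(y)\ge\theta\gamma r/2>0$ for $k\in A_1$, and likewise $g_k(y')>0$ for $k\in A_2$. Therefore,
\begin{equation}
\label{eq::free}
A_1(y)=\varnothing\qquad\text{and}\qquad A_2(y')=\varnothing .
\end{equation}

\textit{Step 3: The limiting maximizer has $\sigma=\tau$.} Suppose not. For a small $\varepsilon$, the penalized maximizer $(y,y')$ then satisfies $r/2<\sigma<\tau$ and~\eqref{eq::free}, both positions are at distance less than $\rho$ from $\bar y$, and
\begin{equation}
\label{eq::near}
|y-\bar y|\le2M\sigma\le c,\qquad|y-y'|\le2K\sigma\theta .
\end{equation}
In particular, for $k\in A$,
\begin{equation}
\label{eq::margins}
|g_k(y)-\gamma r/2|\le C_2\sigma,\qquad|g_k(y')-\gamma r/2|\le C_2\sigma .
\end{equation}
Let $\lambda=(\lambda_k)_{k\in A}$ and $\lambda_{\rm d},\lambda_{\rm c},\lambda_{\rm t}$ be the multipliers at this pair. Set $q=\lambda_{\rm d}(y-y')/|y-y'|$, with $q=0$ if $\lambda_{\rm d}=0$, and define $p^\pm$ by~\eqref{eq::pp}.

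With $y'$ fixed, the test function for $v$ at $y$ has the gradient
\begin{equation*}
p^--\big(r+K(1-\beta)\theta|q|+E\big)e_0+\lambda_{\rm c}\nabla h_{\rm c}+\lambda_{\rm t}\nabla h_{\rm t}.
\end{equation*}
Here, $E$ collects the terms that arise from differentiating $\theta$ in the functions $h_k$. Since $\sigma|\dot\theta|=\beta\theta$, inequality~\eqref{eq::margins} gives $|E|\le C_2\beta\theta\|\lambda\|=\frac c2\theta\|\lambda\|$. The last two terms of the gradient have a non-positive product with $F$ for all controls, so dropping them does not decrease $\mathcal H$. The subsolution property, together with~\eqref{eq::free} and~\eqref{eq::shift}, yields
\begin{equation}
\label{eq::sub}
\mathcal H(y,p^-)\ge r+\tfrac K2\theta|q|-\tfrac c2\theta\|\lambda\| .
\end{equation}

With $y$ fixed, the test function for $w$ at $y'$ has the gradient
\begin{equation*}
p'=(1+\theta)n_2(y')-n_1(y')+q,
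\end{equation*}
and $\mathcal H(y',p')\le0$ by~\eqref{eq::free}. As $1+\theta\le3\Theta$, we have
\begin{equation*}
|p^+-p'|\le3\Theta L|y-y'|\,\|\lambda\|,\qquad|p^+|\le3\Theta L\|\lambda\|+|q| .
\end{equation*}
Inequalities~\eqref{eq::lip} and~\eqref{eq::near} now give
\begin{equation}
\label{eq::super}
\mathcal H(y,p^+)\le C_1K\tau\theta\,(\|\lambda\|+|q|)\le\tfrac c4\theta\,(\|\lambda\|+|q|).
\end{equation}

If $|q|<c\|\lambda\|$, then~\eqref{eq::sub} and~\eqref{eq::super} imply
\begin{equation*}
\mathcal H(y,p^-)>-c\theta\|\lambda\|\qquad\text{and}\qquad\mathcal H(y,p^+)<c\theta\|\lambda\|,
\end{equation*}
contrary to Lemma~\ref{lem::gain}. If $|q|\ge c\|\lambda\|$, we combine~\eqref{eq::sub} and~\eqref{eq::super} with the bound $\mathcal H(y,p^-)\le\mathcal H(y,p^+)+LM\theta\|\lambda\|$ and obtain
\begin{equation*}
r+\tfrac K2\theta|q|\le\theta\Big(\big(LM+\tfrac{3c}4\big)\|\lambda\|+\tfrac c4|q|\Big)
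\le\Big(\frac{LM}c+1\Big)\theta|q|=\tfrac K2\theta|q| .
\end{equation*}
This contradicts $r>0$.

\textit{Step 4: The limit $r\to0$.} For each $r$ we have found a maximizer $(y,y')$ of $\Phi$ over $Z_0$ with $\sigma=\tau$. Comparing it with $(y_r,y_r')$ gives
\begin{equation*}
v(y)-w(y')+r\tau\ge v(\bar y)-w(\bar y).
\end{equation*}
Moreover, $|y-\bar y|\le M\tau$ and $|y-y'|\le K\Theta\tau^{1-\beta}r^\beta$. Along a sequence $r\to0$, both positions converge to one point $\hat y\in\mathbb D$. The claim follows from the semicontinuity of $v$ and $w$. \hfill$\diamond$

\subsection{Complete Proof of Theorem~\ref{thm::comparison}}

Let $R$ solve $\dot R=2+C_0(1+R)$ with $R(0)>0$, and define
\begin{equation}
\label{eq::cone}
\mathbb K=\{y\in\mathbb Y\mid|x|\le R(t)\}.
\end{equation}
These compact sets exhaust $\mathbb Y$ as $R(0)\to\infty$, and no trajectory leaves them. Suppose that $\mathbb D\cap\mathbb K$ is non-empty. The maximizers of $v-w$ on it form a non-empty compact set; let $\bar y$ be one with the largest time.

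If $\bar t<T$, take $\hat y$ from Lemma~\ref{lem::coupling}. Since $M\le\dot R(\bar t)$ and $R$ is convex, we have $|\hat x|\le R(\bar t)+M\tau\le R(\bar t+\tau)$. Thus $\hat y$ is a maximizer with a larger time, which is impossible. Hence $\bar t=T$ and $v-w\le0$ on $\mathbb D\cap\mathbb K$. \hfill$\diamond$

\section{Proof of Theorem~\ref{thm::value}}
\label{app::value}

We enclose all values between two auxiliary sampled games, in which the leader does not rely on the follower to stay feasible. Theorem~\ref{thm::comparison} then closes the gap.

\subsection{Safe sampled games}

Given a grid $\pi$ and $t<T$, let $t^+$ be the first grid point after $t$. A control of Player~$i$ on $[t,t^+]$ is \emph{safe} at $y\in\mathbb D_i$ if the trajectory from $y$ stays in $\mathbb D_i$ on this interval for every control of the opponent.

A constant control from $\mathbb U_i(\bar y)$ is safe at all positions of $\mathbb D_i$ near $\bar y$ once $|\pi|$ is small, because the margins that are active at $\bar y$ increase and the others stay positive. Fix a set $\mathbb K$ as in~\eqref{eq::cone}. By compactness, for all sufficiently fine grids, each Player~$i$ has a safe control at every position of $\mathbb D_i\cap\mathbb K$ with $t<T$.

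For such a grid, define on $\mathbb D\cap\mathbb K$ the recursion
\begin{equation}
\label{eq::recursion}
\overline W^\pi(T,x)=m(x),\qquad
\overline W^\pi(y)=\inf_{u_1\text{ safe at }y}\ \sup_{z\in X[u_1](y)}\overline W^\pi(z).
\end{equation}
Here, $X[u_1](y)$ is the set of positions at time $t^+$ that Player~2 can reach from $y$ against $u_1$ without leaving $\mathbb D_2$. It is a subset of $\mathbb D\cap\mathbb K$, and it is non-empty because Player~2 has a safe control. Define $\underline W^\pi$ by exchanging the players as well as $\inf$ and $\sup$.

Neither function depends on the choice of $\mathbb K$. By induction, their values at $y$ lie between the infimum and the supremum of $m(x(T))$ over all trajectories from $y$.

\begin{lem}
\label{lem::sandwich}
On $\mathbb D\cap\mathbb K$, all sufficiently fine grids satisfy
\begin{equation*}
\underline W^\pi\le V_1\le V_1^\pi\le\overline W^\pi
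\qquad\text{and}\qquad
\underline W^\pi\le V_2^\pi\le V_2\le\overline W^\pi .
\end{equation*}
\end{lem}

\textbf{Proof.}
Fix $y_0\in\mathbb D\cap\mathbb K$ and $\varepsilon>0$, and let $N$ be the number of grid intervals. Let $\alpha_i^\varepsilon$ be a $\pi$-strategy of Player~$i$ that selects safe controls on $\mathbb D_i\cap\mathbb K$. On $\mathbb D\cap\mathbb K$, we require these controls to be $\varepsilon$-optimal in the recursion in which Player~$i$ leads.

For any strategy $\alpha$ of Player~1 there is a control with $u_2=\alpha_2^\varepsilon[\alpha[u_2]]$. It is built interval by interval: once $u_2$ is known up to a decision time, so are $\alpha[u_2]$ and the position, and this determines $u_2$ on the next interval. The resulting trajectory stays in $\mathbb D_2$, so $\mathbb X[\alpha]\neq\varnothing$. If $\alpha$ is feasible, this trajectory stays in $\mathbb D$, and $\underline W^\pi$ drops by at most $\varepsilon$ from one decision time to the next. Hence $V_1(y_0)\ge\underline W^\pi(y_0)-N\varepsilon$.

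The set $\mathbb X[\alpha_1^\varepsilon]$ is non-empty by the same construction, and its trajectories stay in $\mathbb D_1$ by safety. Thus $\alpha_1^\varepsilon$ is feasible. Along these trajectories, $\overline W^\pi$ grows by at most $\varepsilon$ per step, so $V_1^\pi(y_0)\le\overline W^\pi(y_0)+N\varepsilon$. Letting $\varepsilon\to0$ and using~\eqref{eq::order} proves the first chain. The second is symmetric. \hfill$\diamond$

\subsection{Complete Proof of Theorem~\ref{thm::value}}

Take any sequence of grids with $|\pi_j|\to0$ and define, on $\mathbb D$,
\begin{equation*}
v(y)=\limsup_{j\to\infty,\ \mathbb D\ni y'\to y}\overline W^{\pi_j}(y'),\qquad
w(y)=\liminf_{j\to\infty,\ \mathbb D\ni y'\to y}\underline W^{\pi_j}(y').
\end{equation*}
These functions are upper and lower semicontinuous, respectively. By the bounds stated after~\eqref{eq::recursion}, they are finite and equal $m$ at time $T$.

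We show that $v$ is a subsolution. Let $v-\phi$ have a local maximum at $\bar y$ with $\bar t<T$, and suppose that some $u_1\in\mathbb U_1(\bar y)$ violates the inequality in Definition~\ref{def::viscosity}. Then there are $\gamma>0$ and a closed ball about $\bar y$ on which three properties hold: $\bar y$ maximizes $v-\phi$; $\nabla\phi^\intercal F(\cdot,u_1,u_2)\le-\gamma$ for all $u_2$; and $u_1$ is safe at all positions of $\mathbb D_1$ for fine grids. Choose $0<\tau<(T-\bar t)/2$ so that trajectories starting close to $\bar y$ remain in this ball for time $2\tau$.

Along a subsequence, there are $y_j\to\bar y$ with $\overline W^{\pi_j}(y_j)\to v(\bar y)$. Insert the constant control $u_1$ into~\eqref{eq::recursion} repeatedly, up to the first grid point after $\bar t+\tau$. This gives $z_j\in\mathbb D$, reached from $y_j$ under $u_1$, with
\begin{equation*}
\overline W^{\pi_j}(z_j)\ge\overline W^{\pi_j}(y_j)-1/j .
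\end{equation*}
An accumulation point $z$ lies in the ball and satisfies $v(z)\ge v(\bar y)$ and $\phi(z)\le\phi(\bar y)-\gamma\tau$. This contradicts the maximality of $\bar y$. By symmetry, $w$ is a supersolution.

Theorem~\ref{thm::comparison} gives $v\le w$, and Lemma~\ref{lem::sandwich} gives $w\le v$. Hence $V:=v=w$ is continuous. For every sequence $y_j\to y$ in $\mathbb D$,
\begin{equation*}
V(y)\le\liminf_{j\to\infty}\underline W^{\pi_j}(y_j)\le\limsup_{j\to\infty}\overline W^{\pi_j}(y_j)\le V(y).
\end{equation*}
Since $\underline W^{\pi_j}\le\overline W^{\pi_j}$, both converge to $V$ uniformly on compact sets. Lemma~\ref{lem::sandwich} now shows that $V_1=V_2=V$. In particular, $V$ does not depend on the sequence of grids, and $V_1^\pi$ and $V_2^\pi$ converge as claimed. The inequalities for arbitrary grids follow from~\eqref{eq::order}, and uniqueness follows from Theorem~\ref{thm::comparison}. \hfill$\diamond$

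\end{document}
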